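# The Value of Recall in Sequential Security Games That End at the First Capture

Claude

*Autonomous unpublished manuscript*

## Abstract

In a normal-form game with sequential strategies (NFGSS), every meeting between a patroller and an evader is paid separately, so neither player needs to remember the route taken so far. We ask what forgetting costs when the evader can be caught only once. With horizon $H$, the best memoryless patroller loses a factor of $(1+o(1))\sqrt{\pi H/8}$ in capture probability in the worst case. The corresponding factor for the evader is exactly $H$. No memory of fixed size improves either factor, and seeing the last $k$ moves has exactly the effect of replacing $H$ by $\lceil H/(k+1)\rceil$. When the evader's routes are listed explicitly, we construct an NFGSS of polynomial size whose solution gives a memoryless patrol with the optimal worst-case guarantee.

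---

Solvers for patrolling problems often work with the probabilities of individual moves, because there are too many routes to enumerate (Yin et al. 2012; Jiang et al. 2013; Bosansky et al. 2015). A schedule is then drawn one move at a time, with no regard for how the current state was reached. Lisý, Davis, and Bowling (2016) show that CFR$^+$ can be run on this representation, and that in an NFGSS a player gains nothing by remembering more.

That conclusion depends on utilities being additive. In their transit game, an evader who meets the patroller ten times is charged ten times. If the first meeting ends in an arrest, the other nine are worthless, and a patroller who forgets her route may keep searching for an evader she would already have caught. Černý et al. (2024) give a small game of this kind with no memoryless equilibrium. We are not aware of any bound on the resulting loss other than the elementary factor $H$.

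We determine the worst-case loss for both players. First, we show that turning a strategy into the Markov chain with the same move probabilities reduces the probability of capture by a factor of at most $(1+o(1))\sqrt{\pi H/8}$, and that this constant is sharp. We then prove that, in the worst case, the patroller can do no better than this conversion. This holds exactly at every horizon, even if she may choose entirely different move probabilities and use any fixed amount of memory. Finally, we show how NFGSS solvers can attain the guarantee, whereas solving the usual additive model can lose a factor of $H-1$.

## Game Model

As in an NFGSS, each player controls a finite acyclic Markov decision process (MDP) and observes only that process. A *move* is a state-action pair, and a *play* is a complete trajectory of one player. We assume that each MDP is layered: the state determines the number of moves made, and all plays have the same length, called the player's *horizon*. Any acyclic MDP can be layered by inserting forced moves, without lengthening its longest play. The strategies in our upper bounds can then be run in the original MDP.

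A *capture game* specifies which moves of the patroller *meet* which moves of the evader. The patroller receives 1 from the evader if some move of her play meets some move of his, and 0 otherwise. Paying 1 for every meeting pair instead gives an NFGSS, which we call the *additive model*. We denote by $V$ the value of the capture game when both players have perfect recall, and we assume $V>0$.

A *$(k,m)$-strategy* has a register with $m$ possible values. At each step it draws a move and a new register value from a distribution that depends only on the current state, the last $k$ moves, and the register. Any other information, including earlier coin tosses, must be kept in the register. The $(0,1)$-strategies are the Markov strategies returned by NFGSS solvers.

Let $V_{k,m}$ be the highest capture probability that the patroller can guarantee with a $(k,m)$-strategy. Let $W_{k,m}$ be the lowest that the evader can guarantee with one. The opponent is unrestricted in both cases, so
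$$V_{k,m}\le V\le W_{k,m}.$$

## Background

### Markov Projection

The *occupancy* $x(e)$ of a move $e$ under a strategy $\mu$ is the probability that $e$ is played. The *Markov projection* $\bar\mu$ chooses among the moves at each state in proportion to their occupancies. By induction over the layers, $\bar\mu$ has the same occupancies as $\mu$ (Derman and Strauch 1966).

For a set $A$ of moves, let $\mu[A]$ be the probability of playing at least one of them. Define
$$\rho_H=\sup\frac{\mu[A]}{\bar\mu[A]},$$
where the supremum is over MDPs of horizon $H$, strategies $\mu$, and sets $A$ with $\mu[A]>0$. The two strategies play the same expected number of moves from $A$, which gives $\rho_H\le H$.

In this definition it suffices to consider distributions over paths in layered multigraphs. To see this, treat each triple of state, action, and next state as an edge. Neither $\mu[A]$ nor $\bar\mu[A]$ changes.

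### The Value of Recall

Berker et al. (2025) call the ratio of utilities with and without perfect recall the *value of recall*. They bound it in single-player games in terms of chance nodes and absentmindedness. We use guaranteed utilities, since an equilibrium in restricted strategies need not exist.

Capture games with deterministic transitions are the layered graph security games of Černý et al. (2024) with binary utilities and equal target values. Those authors prove hardness results and show that an attacker may need memory, but do not bound the loss from forgetting.

For a single agent with a submodular reward, Rohwedder and Zenklusen (2026) obtain an $O(\log H)$-approximation with policies that consult $O(\log H)$ selected past states. Their memory grows with the MDP and reaches far back in time, so it falls outside our lower bound.

### Related Techniques

The ratio $\rho_H$ is an analogue, for Markov chains, of the correlation gap of Agrawal et al. (2010). Our basic example compares directed motion on a cycle with a random walk. This comparison is familiar from lifted Markov chains, where lifting gives at most about a square-root improvement in mixing time (Chen, Lovász, and Pak 1999; Diaconis, Holmes, and Neal 2000).

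Our upper bound builds on the ideas of Mertens and Zamir (1977), who determine the maximal variation of a bounded martingale using a Gaussian potential. For a martingale starting at a small value $\beta$, their formula has order $\beta\sqrt{H\log(1/\beta)}$. We need a bound linear in $\beta$, so we measure the variation of a transformed process and use a different potential.

## Capture Probability under Markov Projection

We begin with an example. The patroller's first move places her anywhere on a cycle with $H\ge3$ positions, and each later move takes her to a neighbouring position. Let $A$ contain the moves that enter position 0. If $\mu$ picks a uniformly random start and direction and never turns, then $\mu[A]=1$.

The projection $\bar\mu$ is a simple random walk from a uniform start. Hence $\bar\mu[A]$ is the expected number of positions it visits, divided by $H$. For a simple random walk $S_t$ on the integers starting at 0, the reflection principle gives $\mathbb E\max_{t<H}S_t\le\mathbb E|S_{H-1}|$. Therefore
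$$\bar\mu[A]\le\frac{1+2\,\mathbb E|S_{H-1}|}{H}=(1+o(1))\sqrt{\frac{8}{\pi H}}. \tag{1}$$
This example is asymptotically the worst possible.

**Proposition 1.** *For every $H$, we have $\rho_H\le\sqrt{2H}+2$. As $H\to\infty$,*
$$\rho_H=(1+o(1))\sqrt{\pi H/8}.$$

The lower bound is (1). We prove the explicit upper bound here. The appendix refines the argument to obtain the sharp constant.

*Proof of the explicit bound.* Write $\alpha=\mu[A]$ and $\beta=\bar\mu[A]$, and discard the vertices and edges that $\mu$ never uses. Let $h(v)$ be the probability that $\bar\mu$, started at $v$, uses an edge of $A$. For a path $v_0,e_1,v_1,\dots,e_H,v_H$ drawn from $\mu$, define
$$p_t=h(v_{t-1}),\qquad q_t=\begin{cases}1&\text{if }e_t\in A,\\ h(v_t)&\text{otherwise,}\end{cases}\qquad d_t=q_t-p_t.$$
Then $p_1=\beta$, $p_{H+1}=0$, and $p_{t+1}\le q_t$.

Given $v_{t-1}$ alone, the edge $e_t$ has the same distribution under $\mu$ and $\bar\mu$. Thus
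$$\mathbb E[d_t\mid v_{t-1}]=0,\qquad \mathbb E[d_t^+\mid v_{t-1}]=\tfrac12\,\mathbb E\big[|d_t|\;\big|\; v_{t-1}\big], \tag{2}$$
where $d^+=\max(d,0)$. In particular, $\mathbb Ep_{t+1}\le\mathbb Eq_t=\mathbb Ep_t$. The function $\psi(z)=2z-z^2$ is increasing on $[0,1]$, so (2) also gives
$$\mathbb Ed_t^2=\mathbb E[\psi(p_t)-\psi(q_t)]\le\mathbb E[\psi(p_t)-\psi(p_{t+1})].$$
It follows that
$$\mathbb Ep_t\le\beta,\qquad \sum_t\mathbb Ed_t^2\le2\beta-\beta^2. \tag{3}$$

If $e_j\in A$ for some $j$, then
$$1=q_j^2\le\beta^2+\sum_{t\le j}(q_t^2-p_t^2)\le\beta^2+\sum_{t\le H}(2p_td_t^++d_t^2).$$
The last expression is nonnegative on every path. Taking expectations and applying (2), (3), and the Cauchy–Schwarz inequality with $p_t^2\le p_t$, we obtain
$$\alpha\le2\beta+\sum_t\mathbb E[p_t|d_t|]\le2\beta+\sqrt{H\beta}\,\sqrt{2\beta}.\qquad\blacksquare$$

## Bounded Memory as Markov Projection

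The cycle does not show that the patroller needs memory. Always walking clockwise is a Markov strategy, and a single bit is enough to reproduce $\mu$ itself. We now turn any example of a loss under projection into a game in which every $(k,m)$-strategy suffers nearly the same loss.

The game is a transit network in which the patroller would like to pick a random line and stay on it. The evader can hide from a small fraction of the lines, which makes the heavily used ones worthless. The stations grow so quickly that a patroller who has once taken a lightly used line can no longer identify the line she arrives on. Her transfers are then arranged to look, to a random evader, like steps of the Markov projection.

Fix $H,k,m$, and let $n=\lceil H/(k+1)\rceil$. Fix $\eta\in(0,1)$, a layered graph of horizon $n$, and a set $A$ of its edges. Let $\mu$ be uniform on a list of paths $P_1,\dots,P_M$, with repetitions allowed, and write $P_i[t]$ for the $t$-th edge of $P_i$.

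For $1\le t<n$, group the indices $i$ by the vertex that $P_i$ reaches after $t$ edges. Let $\tau_t$ be a permutation of $\{1,\dots,M\}$ whose cycles are these groups, and let $L_t$ be its order. The game $\Gamma(\mu,A)$ has the following parts.

**Transfers.** Let $B_t=\mathbb Z_{L_t}^{\ell_t}$. Call $b\in B_t$ *generic* if one of its coordinates equals 1 in $\mathbb Z_{L_t}$. For generic $b$ and uniform $\theta_t\in B_t$, the inner product $\langle\theta_t,b\rangle$ is uniform on $\mathbb Z_{L_t}$. The fraction of elements that are not generic is $\gamma_t=(1-1/L_t)^{\ell_t}$.

Starting from $C_1=n/\eta$, we successively choose $\ell_t\ge1$ large enough and define $C_{t+1}$ so that
$$m\gamma_tC_t\le\eta/n,\qquad C_{t+1}=C_1+|B_t|\,C_t. \tag{4}$$

**Lines.** Let $\Theta=B_1\times\dots\times B_{n-1}$. A *line* is a family $\omega=(\omega_\theta)_{\theta\in\Theta}$ of permutations of $\{1,\dots,M\}$. We denote the set of all lines by $\Omega$.

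**Stations.** The group $B_t$ acts on the lines by
$$(b\omega)_\theta=\tau_t^{\langle\theta_t,b\rangle}\circ\omega_\theta .$$
Its orbits are the *$t$-stations*. If $b\neq0$, some $\theta_t$ has $\langle\theta_t,b\rangle\ne0$, so $b\omega\ne\omega$. Every $t$-station therefore contains exactly $|B_t|$ lines.

**Patroller.** In round 1, she rides any line. For $t<n$, the ride in round $t$ ends at the $t$-station of that line. There she makes $k$ forced moves, which depend only on the station, and then rides any line of the station. Each ride is one move, for a total of $n+(n-1)k\le H$ moves. Forced moves at the end bring the total to $H$.

**Evader.** In a single move, he chooses $\theta\in\Theta$, an index $i\in\{1,\dots,M\}$, and a set $Z\subseteq\Omega$ with $|Z|\le\eta|\Omega|$. This move meets the ride on line $\omega$ in round $t$ exactly when
$$\omega\notin Z\quad\text{and}\quad P_{\omega_\theta(i)}[t]\in A.$$
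It meets no forced move.

**Theorem 2.** *Let $H\ge1$, $k\ge0$, $m\ge1$, and $n=\lceil H/(k+1)\rceil$. Over all capture games in which the patroller has horizon $H$,*
$$\sup\frac{V}{V_{k,m}}=\rho_n.$$
*The supremum is unchanged if all transitions are deterministic and the evader makes only one move.*

*Proof.* For the upper bound, let $\mu$ be an optimal unrestricted strategy. Cut time into $n$ blocks of at most $k+1$ moves. Choose each move with its conditional probability under $\mu$, given the trajectory since the current block began. This is a $(k,1)$-strategy, which we call the *block projection* of $\mu$.

Consider the graph of horizon $n$ whose edges are the possible trajectories within a block. In this graph, the block projection is the Markov projection of $\mu$. Each play of the evader determines the set of edges that meet it. Against every such play, the block projection therefore keeps at least a fraction $1/\rho_n$ of the capture probability of $\mu$. Hence $V_{k,m}\ge V/\rho_n$.

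For the lower bound, take any path distribution $\mu$ of horizon $n$ and any set $A$ with $\mu[A]>0$. Both $\alpha=\mu[A]$ and $\beta=\bar\mu[A]$ are continuous in $\mu$ when its support is fixed. We may thus assume that $\mu$ is rational, and so uniform on a list of paths. We show that $\Gamma(\mu,A)$ satisfies
$$V\ge\alpha-\eta,\qquad V_{k,m}\le\beta+\eta. \tag{5}$$
The theorem follows by letting $\eta\to0$ and taking the supremum over $\mu$ and $A$.

With perfect recall, the patroller can choose a uniformly random line $\omega$ and stay on it. For every $(\theta,i,Z)$, the index $\omega_\theta(i)$ is uniform and $\Pr(\omega\in Z)\le\eta$. This proves the first inequality in (5).

Now fix a $(k,m)$-strategy, and let $\omega^1,\dots,\omega^n$ be the random lines it rides. We prove the second inequality in four steps.

1) *The evader hides from the heavily used lines.* Let $Z$ consist of the lines $\omega$ such that $\Pr(\omega^t=\omega)>C_1/|\Omega|$ for some $t$. Then $|Z|\le n|\Omega|/C_1=\eta|\Omega|$, so $Z$ is a legal choice. Let $r$ be the first round with $\omega^r\notin Z$, or $\infty$ if there is none. No meeting occurs before round $r$.

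2) *From round $r$ on, the patroller remains spread out.* We claim that for all $t$ and $\omega$,
$$\Pr(\omega^t=\omega,\ r\le t)\le C_t/|\Omega|. \tag{6}$$
The event $\{\omega^t=\omega,\ r=t\}$ requires $\omega\notin Z$, so it has probability at most $C_1/|\Omega|$. This settles $t=1$. For $t>1$, the event $\{\omega^t=\omega,\ r<t\}$ requires $\omega^{t-1}$ to lie in the $(t-1)$-station of $\omega$. By induction, it has probability at most $|B_{t-1}|C_{t-1}/|\Omega|$. Adding the two bounds gives (6).

3) *Her later transfers are generic with high probability.* Write $\omega^{t+1}=b_t\omega^t$, which determines $b_t\in B_t$. Call transfer $t$ *bad* if $r\le t$ and $b_t$ is not generic.

When she chooses $\omega^{t+1}$, her last $k$ moves are determined by the station $S$. Given the whole past, her choice therefore has a distribution $\sigma(\cdot\mid S,c)$ that depends only on $S$ and the register value $c$. For each outgoing line, exactly $\gamma_t|B_t|$ incoming lines make the transfer non-generic. The bound (6) remains true if we also fix the register value. There are $|\Omega|/|B_t|$ stations and $m$ register values, so
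$$\Pr(\text{transfer }t\text{ is bad})\le\sum_{S,c}\ \sum_{\omega'\in S}\sigma(\omega'\mid S,c)\;\gamma_t|B_t|\,\frac{C_t}{|\Omega|}=m\gamma_tC_t.$$
By (4), the probability of any bad transfer is at most $\eta$.

4) *Generic transfers reproduce the Markov projection.* Let the evader use the set $Z$ and choose $\theta$ and $i$ independently and uniformly. Fix a play of the patroller with $r\le n$ and no bad transfer. Put $i_t=\omega^t_\theta(i)$.

For every $\theta$, the map $\omega^r_\theta$ is a permutation, so $i_r$ is uniform and independent of $\theta$. For $r\le t<n$,
$$i_{t+1}=\tau_t^{\langle\theta_t,b_t\rangle}(i_t).$$
The exponents are independent and uniform. Given $i_r,\dots,i_t$, the index $i_{t+1}$ is thus uniform among the paths that share their vertex after $t$ edges with $P_{i_t}$.

Consequently, $P_{i_r}[r],\dots,P_{i_n}[n]$ are distributed exactly as the last $n-r+1$ edges under $\bar\mu$. This play captures the evader with probability at most $\beta$.

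By steps 1, 3, and 4, the overall capture probability is at most $\beta+\eta$. This proves (5). ∎

The theorem has two further consequences. First, applying (5) to the cycle shows that the gap is not caused by small values. For every fixed $m$, there are games in which a patroller with perfect recall almost always succeeds, while no $(0,m)$-strategy guarantees more than $(1+o(1))\sqrt{8/(\pi H)}$.

Second, the same projection works for every set $A$. The upper bound therefore holds for any nonnegative combination of capture events. This covers weighted targets and passenger types. It also covers inspections that succeed independently with given probabilities, since their outcomes can be drawn in advance.

Forgetting costs the evader much more.

**Theorem 3.** *For $H,k,m,n$ as in Theorem 2, over all capture games in which the evader has horizon $H$,*
$$\sup\frac{W_{k,m}}{V}=n.$$

*Proof.* Take the block projection of an optimal strategy of the evader, and fix a play of the patroller. The probability of a meeting within any one block is unchanged, so it is at most $V$. A union bound gives $W_{k,m}\le nV$.

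For the converse, let the evader choose one of $N$ numbered doors in each of $n$ rounds. All doors of a round lead to the same state. Consecutive rounds are separated by $k$ forced moves, and further forced moves bring the horizon to $H$. The patroller chooses a number and captures him if he ever uses a door with that number. Using the same random number in every round shows that $V\le1/N$, and clearly $V>0$.

Fix a $(k,m)$-strategy of the evader. If it uses some number in some round with probability at least $n/N$, the patroller chooses that number. Otherwise, consider the numbers $D_s,D_t$ used in rounds $s<t$. Let $\sigma_t(\cdot\mid c)$ be the distribution of $D_t$ when the register $c_t$ at that choice equals $c$. Then
$$\Pr(D_s=D_t)=\sum_{c,j}\Pr(D_s=j,\ c_t=c)\,\sigma_t(j\mid c)\le mn/N.$$
The expected count of distinct numbers is thus at least $n-mn^3/N$. A uniformly random number captures him with probability at least $(n-mn^3/N)/N$.

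Hence $W_{k,m}/V\ge n-mn^3/N$, which tends to $n$ as $N\to\infty$. ∎

## CFR$^+$ for Capture Games

The upper bound in Theorem 2 starts from an optimal strategy with perfect recall. We now obtain the same guarantee without computing one. Suppose that the evader chooses from an explicit list of $N$ routes, each treated as a single move. Let $A_j$ be the set of the patroller's moves that meet route $j$.

Solving the additive model is not enough. Take $N=H-1\ge1$, and let the patroller choose among $H$ disjoint corridors. All $H$ moves of corridor $j\le N$ meet route $j$ and no other route. In the last corridor, one move meets every route and the remaining moves meet none. The only optimal patrol in the additive model is uniform over the first $N$ corridors, since it earns $H/(H-1)>1$. It captures with probability $1/(H-1)$, while the last corridor captures with certainty.

Instead, we solve the following NFGSS, denoted $G^*$.

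**Patroller.** An initial chance transition sends her uniformly to one of $N+1$ copies of her MDP. Copy 0 is unchanged. In copy $j\ge1$, any move from $A_j$ ends the play. Let $x,y_1,\dots,y_N$ be her occupancies conditional on entering the respective copies.

**Evader.** He chooses $j$. He then goes through the patroller's moves $e$ in a fixed order and decides whether to *challenge* each one. His state records $j$ and $e$.

**Utility.** The patroller's expected utility is
$$y_j(A_j)+\sum_{e\text{ challenged}}\big(x(e)-y_j(e)\big),$$
where $y_j(A_j)$ is the total occupancy of $A_j$ in copy $j$.

This utility is given by marginal utilities in $\{0,\pm(N+1)\}$, so $G^*$ is an NFGSS. Its size is $O(N)$ times that of the patroller's MDP.

**Proposition 4.** *Suppose a strategy of the patroller guarantees the value of $G^*$ to within $\epsilon$. Then the Markov strategy with occupancy $x$ captures every route with probability at least $(V-\epsilon)/\rho_H$.*

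*Proof.* A strategy in $G^*$ guarantees $\min_j g_j$, where
$$g_j=y_j(A_j)-\sum_e\big(y_j(e)-x(e)\big)^+.$$
Running an optimal strategy of the capture game in every copy gives $y_j\le x$ and $y_j(A_j)\ge V$. The value of $G^*$ is therefore at least $V$, and the given strategy has $g_j\ge V-\epsilon$ for all $j$.

Fix $j$. By the definition of $\rho_H$, it suffices to find a strategy $\mu$ with occupancy $x$ and $\mu[A_j]\ge g_j$.

The strategy has two modes. In the first, it proposes a move $e$ according to the Markov strategy with occupancy $y_j$, and accepts it with probability $\min\{1,x(e)/y_j(e)\}$. On a rejection, it switches permanently to the second mode before moving. It also switches after playing a move from $A_j$.

Let $z(e)$ be the probability of playing $e$ in the first mode. The proposals form a run in copy $j$ that is interrupted at the first rejection, so $e$ is proposed with probability at most $y_j(e)$. Hence $z\le x$, and the probability of a rejection is at most $\sum_e(y_j(e)-x(e))^+$. It follows that $\mu[A_j]\ge g_j$.

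In the second mode, the strategy chooses among the available moves in proportion to $x-z$. Suppose inductively that a state is reached with the probability prescribed by $x$. The probability of moving from it in the second mode is then the sum of $x(e)-z(e)$ over its moves. Each of these moves is therefore played with total probability $x(e)$, which completes the induction. ∎

The compact linear program of Bosansky et al. (2015) solves $G^*$ exactly in polynomial time. The NFGSS-CFR$^+$ algorithm also applies unchanged, since it converges to an equilibrium in every NFGSS (Lisý, Davis, and Bowling 2016, Theorem 5 of the corrected appendix). By Theorem 2, no method that returns a $(0,m)$-strategy for a fixed $m$ has a better worst-case factor at horizon $H$, whatever its running time.

## Conclusions

Recall is worthless when every meeting is paid. When only the first meeting counts, its worst-case value is a factor of $(1+o(1))\sqrt{\pi H/8}$ for the patroller and exactly $H$ for the evader. For the patroller, the plain Markov projection has the optimal worst-case ratio at every horizon, even compared with strategies that have any fixed amount of memory. Against a listed set of routes, existing NFGSS solvers attain this ratio once they are applied to a modified game.

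Two questions remain. First, the games obtained from the cycle in Theorem 2 have size triply exponential in $H$ and use a general meeting relation. The projection already suffers the full loss on $O(H^2)$ states, but we do not know how much the *best* Markov strategy can lose in games of polynomial size or on grids. Second, Proposition 4 needs an explicit list of routes. We leave open which compactly described evaders admit the same guarantee in polynomial time.

## Proof of the Sharp Constant in Proposition 1

We keep the notation $\alpha,\beta,p_t,q_t,d_t$ and use (2) and (3). The plan is to replace the functions $z^2$ and $2z-z^2$ of the earlier proof by functions that also depend on the remaining time. Fix $\eta\in(0,1/4)$. All constants in $O(\cdot)$ depend only on $\eta$.

**The two functions.** Let $Q(y)=\Pr(|\xi|\ge y)$ for a standard normal $\xi$, and let $y(z)=Q^{-1}(z)\in[0,\infty]$. For $s\in[\eta,1-\eta]$ and $z\in[0,1]$, put $\kappa=\sqrt{s/(1-s)}$ and define
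$$\phi(s,z)=Q\!\left(\frac{y(z)}{\sqrt{1-s}}\right),\qquad \Psi(s,z)=\int_0^z\big(1-Q(\kappa\,y(w))\big)\,dw.$$
Both functions lie between $0$ and $z$, are nondecreasing in $z$, and are smooth for $z\in(0,1]$. We have $\phi(s,1)=1$. The function $\Psi$ is nondecreasing in $s$, and it is concave and continuously differentiable in $z$ on $[0,1]$.

Write $y=y(z)$. We use $Q'(y)=-\sqrt{2/\pi}\,e^{-y^2/2}$, $1+\kappa^2=1/(1-s)$, and $d\kappa/ds=1/(2\kappa(1-s)^2)$. For $z>0$, these give
$$\phi_z=\frac{e^{-\kappa^2y^2/2}}{\sqrt{1-s}},\qquad \Psi_{zz}=-\kappa\,e^{(1-\kappa^2)y^2/2},$$
$$\Psi_s=\frac{d\kappa}{ds}\cdot\frac2\pi\int_y^\infty u\,e^{-(1+\kappa^2)u^2/2}\,du=\frac{e^{-(1+\kappa^2)y^2/2}}{\pi\kappa(1-s)}.$$
Therefore
$$\phi_z^2=\pi\,\Psi_s\,|\Psi_{zz}|. \tag{7}$$

To avoid the singularity at $z=0$, choose a smooth nondecreasing function $\zeta:[0,1]\to[0,1]$ that vanishes on $[0,\eta]$ and satisfies $\zeta(1)=1$ and $\zeta'\le1/(1-2\eta)$. Let $F=\zeta\circ\phi$.

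Since $\phi\le z$, the function $F$ vanishes for $z\le\eta$. It is thus smooth on the compact rectangle $[\eta,1-\eta]\times[0,1]$. In particular, $F$ and $|F_s|$ are $O(z)$, while $F_z$ and $|F_{zz}|$ are $O(1)$.

**Bounding capture by variation.** Let $\lambda=(1-2\eta)/H$ and $s_t=1-\eta-t\lambda$ for $0\le t\le H$. From now on, derivatives in the $t$-th term of a sum are evaluated at $(s_t,p_t)$.

If $e_j\in A$, then $F(s_j,q_j)=1$, so
$$1=F(s_1,p_1)+\sum_{t\le j}\big[F(s_t,q_t)-F(s_t,p_t)\big]+\sum_{t<j}\big[F(s_{t+1},p_{t+1})-F(s_t,q_t)\big].$$
The first term is $O(\beta)$. Each term of the first sum is at most $F_zd_t^++O(d_t^2)$. Since $q_t\ge p_{t+1}$, each term of the second sum is at most
$$F(s_{t+1},p_{t+1})-F(s_t,p_{t+1})=O(\lambda p_{t+1}).$$
These upper bounds can all be taken nonnegative. Their sum over all $t$ therefore bounds the indicator of hitting $A$ on every path. By (2) and (3),
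$$\alpha\le\frac12\sum_t\mathbb E\big[F_z|d_t|\big]+O(\beta).$$

Let $\delta=H^{-1/4}$, and take $H$ large enough that $\delta\le\eta/2$. Let $I_t$ be the indicator of the event that $p_t\ge\eta$ and $|d_t|\le\delta$. If $I_t=0$, then either $F_z=0$ or $|d_t|\le d_t^2/\delta$. Using (3) again,
$$\alpha\le\frac1{2(1-2\eta)}\sum_t\mathbb E\big[I_t\,\phi_z|d_t|\big]+O(\beta/\delta).$$
By (7) and the inequality of arithmetic and geometric means,
$$\phi_z|d_t|\le\sqrt{\frac{\pi}{2\lambda}}\left(\lambda\Psi_s+\tfrac12|\Psi_{zz}|d_t^2\right).$$
Hence
$$\alpha\le(1-2\eta)^{-3/2}\sqrt{\frac{\pi H}8}\;\sum_t\mathbb E\Big[I_t\big(\lambda\Psi_s+\tfrac12|\Psi_{zz}|d_t^2\big)\Big]+O(\beta/\delta). \tag{8}$$

**Bounding variation by the potential.** Define
$$X_t=\Psi(s_{t-1},p_t)-\Psi(s_t,p_t),\qquad Y_t=\Psi(s_t,p_t)+\Psi_zd_t-\Psi(s_t,q_t).$$
Monotonicity in $s$ gives $X_t\ge0$, and concavity in $z$ gives $Y_t\ge0$. By (2) and $q_t\ge p_{t+1}$,
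$$\sum_t\mathbb E[X_t+Y_t]\le\sum_t\mathbb E\big[\Psi(s_{t-1},p_t)-\Psi(s_t,p_{t+1})\big]=\Psi(s_0,\beta)\le\beta.$$

When $I_t=1$, both $p_t$ and $q_t$ lie in $[\eta/2,1]$, where the derivatives of $\Psi$ up to third order are bounded. Taylor's theorem and $p_t\ge\eta$ then give
$$\lambda\Psi_s\le X_t+O(\lambda^2p_t),\qquad \tfrac12|\Psi_{zz}|d_t^2\le Y_t+O(\delta d_t^2).$$
By (3), the sum in (8) is at most $\beta\,(1+O(1/H)+O(\delta))$. We conclude that
$$\frac\alpha\beta\le(1-2\eta)^{-3/2}\sqrt{\frac{\pi H}{8}}+O(H^{1/4}),$$
uniformly over all graphs, distributions $\mu$, and sets $A$. Letting $H\to\infty$ and then $\eta\to0$ gives $\limsup_H\rho_H/\sqrt{\pi H/8}\le1$. Together with (1), this proves Proposition 1. ∎
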